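\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{conjecture}{Conjecture}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Risk}{\operatorname{Risk}}
\newcommand{\CCR}{\operatorname{CCR}}
\newcommand{\db}{\bar\partial}
\newcommand{\ind}{\mathbf{1}}

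\begin{document}

\title{Efficiency of quantum estimators beyond quadratic loss:\\ a noncommutative Anderson lemma and its converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a quantum version of Anderson's lemma. Together with a convolution theorem, it gives a local asymptotic minimax theorem for quantum statistical models that covers every bowl-shaped loss with a phase symmetry. We then show that an asymptotically normal regular estimator is the most concentrated one on its own confidence ellipsoids if and only if its covariance is one explicit matrix, built from the right logarithmic derivative Fisher information. This condition fails for every one-parameter i.i.d.\ model whose score does not commute with the state. For one-parameter pure state models we find the optimal tail exponent, which is $1.257\ldots$ times the one predicted by the quantum Fisher information.
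\end{abstract}

\section{Introduction}

In classical statistics, the efficiency of an estimator hardly depends on how its error is measured. Call a loss function $\ell:\R^k\to[0,\infty)$ \emph{bowl-shaped} if its sublevel sets are closed, convex and symmetric about the origin. The theory of H\'ajek and Le Cam culminates in the following statement \cite[Chapter 8]{vdV}.

\begin{theorem}[Convolution and minimax theorems]\label{thm:classical}
Let a sequence of classical models be locally asymptotically normal at $\theta_0$ with Fisher information $J>0$. Then the limit law of every regular estimator has $N(0,J^{-1})$ as a convolution factor. For every bowl-shaped $\ell$, the local asymptotic minimax risk of every estimator is at least $\int\ell\,dN(0,J^{-1})$.
\end{theorem}

Thus one normal law is best for the mean square error, for every norm, and for the coverage probability of every symmetric convex confidence region. The inequality responsible for this is Anderson's lemma \cite{Anderson}: independent noise cannot increase the mass that a centred Gaussian measure gives to a symmetric convex set.

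Quantum local asymptotic normality (q-LAN) was developed in a strong form by Gu\c{t}\u{a} and Kahn \cite{GK,KG}, and in a weak form by Yamagata, Fujiwara and Gill \cite{YFG,FY20}. Fujiwara and Yamagata \cite{FY} proved an asymptotic representation theorem for $D$-extendible q-LAN models. They deduced that the Holevo bound of the limiting Gaussian shift model is the exact bound for regular and for minimax estimation under \emph{quadratic} loss.

Much less is known for other losses. Hayashi \cite{H98} treated functions of the fidelity in the model of all pure states. The closest earlier result is that of Yang, Chiribella and Hayashi \cite[Theorem 9]{YCH}. For regular estimators in $D$-invariant i.i.d.\ models, they found the optimal probability of ellipsoids that satisfy a compatibility relation with the model. Coverage probabilities at finite sample size are studied in \cite{Meyer}, and efficient tests of scalar functionals in asymptotically $D$-invariant models in \cite{KLY}.

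Our aim is to find out how much of Theorem \ref{thm:classical} holds in the quantum domain, and in particular when a normal limit law is the best one. Section \ref{sec:main} states the main results. Section \ref{sec:prelim} collects auxiliary lemmas, and Section \ref{sec:proofs} proves the main theorems. Section \ref{sec:appl} treats models that attain the symmetric logarithmic derivative (SLD) bound, confidence intervals for pure states, and state tomography. Section \ref{sec:concl} concludes. The statements of Sections \ref{sec:prelim} and \ref{sec:appl} are proved in Appendices \ref{app:lemmas} and \ref{app:appl}.

\section{Main results}\label{sec:main}

We use the conventions of \cite{FY}. For an $r\times r$ complex matrix $\Sigma\ge0$, the von Neumann algebra $\CCR(\im\Sigma)$ is generated by unitaries $W(\xi)=e^{i\xi\cdot X}$, $\xi\in\R^r$, with $W(\xi)W(\eta)=e^{i\xi^\top(\im\Sigma)\eta}W(\xi+\eta)$. The Gaussian state $N(\mu,\Sigma)$ has mean $\mu$ and centred moments $\langle X_lX_j\rangle=\Sigma_{jl}$. The dot denotes the bilinear product, also for complex vectors.

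Throughout, $\{\rho^{(n)}_\theta:\theta\in\Theta\subset\R^d\}$ is q-LAN and $D$-extendible at $\theta_0$ in the sense of \cite[Definitions 1.2 and 2.2]{FY}. Smooth finite dimensional i.i.d.\ models are of this kind. The central sequence has the form $\Delta^{(n)}=F^\top X^{(n)}$, where $F$ is a real $r\times d$ matrix and the $D$-extension $X^{(n)}$ converges to $N(0,\Sigma)$. Both $\Sigma$ and $J:=F^\top\Sigma F$ have strictly positive real parts. Put
\[
 \rho_h^{(n)}:=\rho^{(n)}_{\theta_0+h/\sqrt n},\qquad W^{(n)}(\xi):=e^{i\xi\cdot X^{(n)}},\qquad A:=(\re\Sigma)F,\qquad \phi_h\sim N(Ah,\Sigma).
\]
Only the following three consequences of these assumptions are used.
\begin{itemize}
\item[(P1)] $\Tr\rho_h^{(n)}W^{(n)}(\xi_1)\cdots W^{(n)}(\xi_q)\to\phi_h(W(\xi_1)\cdots W(\xi_q))$ for all $h,\xi_1,\dots,\xi_q$ \cite[Corollary 3.7]{FY}.
\item[(P2)] $\lim_{h'\to h}\limsup_n\|\rho^{(n)}_{h'}-\rho^{(n)}_h\|_1=0$ \cite[Corollary 3.7 and proof of Theorem 5.3]{FY}.
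\item[(P3)] If the outcome laws of POVMs over $\R^k$ converge weakly under $\rho_h^{(n)}$ for every $h$, possibly along a common subsequence, then the limits are $\phi_h(M(\cdot))$ for one POVM $M$ on $\CCR(\im\Sigma)$ \cite[Theorem 2.4 and the comments after it]{FY}.
\end{itemize}

Let $\psi:\Theta\to\R^k$ have derivative $\dot\psi$ at $\theta_0$. An \emph{estimator} of $\psi(\theta)$ is a sequence of POVMs with outcomes $T_n\in\R^k$. Let $\cL^{(n)}_h$ be the law of $\sqrt n\{T_n-\psi(\theta_0+h/\sqrt n)\}$ under $\rho_h^{(n)}$. The estimator is \emph{regular} if $\cL_h^{(n)}$ converges weakly to a \emph{limit law} that does not depend on $h$. The local asymptotic minimax risk of any estimator is
\[
 \Risk(\ell):=\sup_H\liminf_{n\to\infty}\max_{h\in H}\int\ell\,d\cL_h^{(n)},
\]
where $H$ ranges over the finite subsets of $\R^d$. If $\psi$ is not mentioned, then $\psi(\theta)=\theta$.

When $d=1$ there is no trade-off between parameters, and Theorem \ref{thm:classical} suggests the following.

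\begin{conjecture}
If $d=1$, no regular limit law gives more mass to $[-R,R]$ than $N(0,J^{-1})$ does.
\end{conjecture}

This is false for every $R>0$.

\begin{example}\label{ex:pure}
Take i.i.d.\ copies of the pure qubit state $e^{\theta\sigma_x/2}|0\rangle\langle0|e^{\theta\sigma_x/2}/\cosh\theta$ at $\theta_0=0$, as in \cite[Example 2.1]{FY}. Here $J=1$. By \cite[Appendix C]{FY}, the limit model consists of the wave packets $\Omega(\cdot-h)\in L^2(\R)$, where $\Omega>0$ and $\Omega^2$ is the density of $N(0,1)$.

Put $v=\ind_{[-R,R]}\Omega$. Its Fourier transform $\hat v(p)$ is real, and it changes sign because its leading term at infinity is a multiple of $\sin(Rp)/p$. Let $U$ be the unitary Fourier multiplier $\operatorname{sign}\hat v$. Since $\hat\Omega>0$,
\[
 \|v\|\,\|\ind_{[-R,R]}U\Omega\|\ge\langle v,U\Omega\rangle=\int|\hat v|\,\hat\Omega>\int\hat v\,\hat\Omega=\|v\|^2 .
\]
Apply $U$ and measure the position. As $U$ commutes with translations, the error has density $|U\Omega|^2$ for every $h$. This law gives $[-R,R]$ more mass than $N(0,1)$ does, and by Lemma \ref{lem:lift} below it is a regular limit law.
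\end{example}

A correct statement needs a different information matrix. Define a $d\times d$ complex matrix $Z\ge0$ by
\begin{equation}\label{eq:Z}
 u^*Zu:=\min\{w^*\Sigma w: w\in\C^r,\ A^\top w=u\},\qquad\text{and put}\quad Z_\psi:=\dot\psi Z\dot\psi^\top .
\end{equation}
If $\Sigma>0$, then $Z=(A^\top\Sigma^{-1}A)^{-1}$ is the inverse of the right logarithmic derivative (RLD) Fisher information of the limit model. In the next two definitions and in Theorem \ref{thm:anderson}, $Z$ may be any nonnegative $k\times k$ complex matrix.

\begin{definition}[Laws with Gaussian factor $Z$]
$\cP(Z)$ is the set of probability measures $\cL$ on $\R^k$ for which the kernel
\[
 (\xi,\eta)\longmapsto\hat\cL(\eta-\xi)\,e^{-\xi^\top Z\eta},\qquad \hat\cL(\xi):=\int e^{i\xi\cdot x}\cL(dx),
\]
is positive semidefinite on $\R^k\times\R^k$.
\end{definition}

For real $Z$, Bochner's theorem shows that $\cP(Z)$ consists of the convolutions of $N(0,Z)$ with arbitrary laws. In general, write $Z=P(I+iS)P^\top$ with $P$ real and injective and $S$ real skew-symmetric, and put
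\[
 Z^\vee:=P(I+|S|)P^\top .
\]
This real matrix dominates $Z$. It does not depend on $P$, which is unique up to an orthogonal factor.

\begin{definition}[Phase invariance]\label{def:frame}
A \emph{normal frame} for $Z$ is a real linear coordinate system $(y,x_1,\dots,x_{2m})$ on $\R^k$, with $y\in\R^{k-2m}$, in which $Z$, transformed as a covariance matrix, reads
\begin{equation}\label{eq:frame}
 Z_c\oplus\bigoplus_{j=1}^m\frac12\begin{pmatrix}2-s_j& is_j\\-is_j&2-s_j\end{pmatrix},\qquad Z_c\ \text{real},\quad 0<s_j\le1 .
\end{equation}
Such frames exist by the normal form of $S$, and in them $Z^\vee=Z_c\oplus I_{2m}$. Put $z_j:=(x_{2j-1}+ix_{2j})/\sqrt2$. A function or set is \emph{$Z$-invariant} if, for some normal frame and some $\omega_1,\dots,\omega_m>0$, it is invariant under
\begin{equation}\label{eq:flow}
 (y,z)\longmapsto(y,e^{i\omega t}z):=(y,e^{i\omega_1t}z_1,\dots,e^{i\omega_mt}z_m),\qquad t\in\R .
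\end{equation}
\end{definition}

\begin{remark}
Only a one-parameter symmetry is required, however large $m$ is, and nothing is required when $Z$ is real. In state tomography one can take \eqref{eq:flow} to be conjugation by $e^{it\rho}$, so every unitarily invariant loss qualifies. Some restriction is unavoidable: for a loss that depends on $x_1$ alone, it pays to measure that quadrature and give up $x_2$.
\end{remark}

\begin{theorem}[Quantum Anderson lemma]\label{thm:anderson}
The law $N(0,Z^\vee)$ belongs to $\cP(Z)$, and
\[
 \int\ell\,d\cL\ge\int\ell\,dN(0,Z^\vee)
\]
for every $\cL\in\cP(Z)$ and every $Z$-invariant bowl-shaped $\ell$. If $\re Z>0$ and $\cL(C)=N(0,Z^\vee)(C)$ for one $Z$-invariant compact symmetric convex set $C$ with nonempty interior, then $\cL=N(0,Z^\vee)$.
\end{theorem}

\begin{theorem}[Quantum convolution and minimax theorems]\label{thm:lam}
\leavevmode
\begin{itemize}
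\item[(a)] The limit law of every regular estimator of $\psi(\theta)$ belongs to $\cP(Z_\psi)$.
\item[(b)] For every estimator of $\psi(\theta)$ and every $Z_\psi$-invariant bowl-shaped $\ell$,
\[
 \Risk(\ell)\ge\int\ell\,dN(0,Z_\psi^\vee).
\]
\item[(c)] A regular estimator with limit law $N(0,Z_\psi^\vee)$ exists if and only if
\begin{equation}\label{eq:cond}
 K^\top A=\dot\psi\quad\text{and}\quad K^\top\Sigma K\le Z_\psi^\vee\qquad\text{for some real $r\times k$ matrix $K$.}
\end{equation}
This holds whenever $\Delta^{(n)}$ is itself asymptotically $D$-invariant, that is, when $r=d$.
\end{itemize}
\end{theorem}

The estimator in (c) attains the bound in (b) for all bounded continuous losses of that class at once. Our third theorem says that the matrix $Z^\vee$ is the only possibility. No other normal limit law is optimal for even one of its own confidence ellipsoids.

\begin{theorem}[When a normal limit law is optimal]\label{thm:converse}
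Suppose that a regular estimator of $\theta$ has limit law $N(0,V)$, and put $C_R:=\{x:x^\top V^{-1}x\le R^2\}$. The following are equivalent.
\begin{itemize}
\item[(i)] For some $R>0$, no regular limit law gives more mass to $C_R$ than $N(0,V)$ does.
\item[(ii)] The same holds for every $R>0$.
\item[(iii)] $V=Z^\vee$.
\end{itemize}
\end{theorem}

Here $V>0$ by Lemma \ref{lem:normal}. For $\psi(\theta)=\theta$, condition \eqref{eq:cond} says that $Z^\vee>0$ and that the Holevo bound equals the RLD bound for the weight $(Z^\vee)^{-1}$. When it fails, every asymptotically normal regular estimator can be improved upon at every confidence level. The gain can be substantial: in Example \ref{ex:pure} it changes the exponent of the error probability (Theorem \ref{thm:exponent}).

\section{Preliminaries}\label{sec:prelim}

The lemmas of this section are proved in Appendix \ref{app:lemmas}.

\subsection{Passing between the sequence and its limit}

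\begin{lemma}[Converse of the representation theorem]\label{lem:lift}
For every POVM $M$ over $\R^k$ on $\CCR(\im\Sigma)$ there are POVMs $M^{(n)}$ such that $\Tr\rho_h^{(n)}M^{(n)}(\cdot)$ converges weakly to $\phi_h(M(\cdot))$ for every $h$.
\end{lemma}

Call $M$ \emph{equivariant with error law} $\cL$ if its outcome $x$ satisfies $x-\dot\psi h\sim\cL$ under every $\phi_h$. By (P3) and Lemma \ref{lem:lift}, the regular limit laws are exactly the error laws of equivariant POVMs.

\begin{lemma}[Transfer of risk]\label{lem:transfer}
Fix an estimator of $\psi(\theta)$ and a bounded Lipschitz function $\ell$. For all $L,\varepsilon>0$ there is a POVM $M$ such that $\int\ell(x-\dot\psi h)\,\phi_h(M(dx))\le\Risk(\ell)+\varepsilon$ whenever $|h|\le L$.
\end{lemma}

The next lemma is a form of Holevo's reduction to linear measurements \cite[Chapter 6]{Holevo}.

\begin{lemma}[Normal limit laws]\label{lem:normal}
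$N(0,V)$ is the limit law of a regular estimator of $\psi(\theta)$ if and only if $K^\top A=\dot\psi$ and $K^\top\Sigma K\le V$ for some real $K$. It is then the error law of the joint measurement of the commuting observables $Y=K^\top X+X'$, where $X'$ is an independent ancilla in the state $N(0,V-K^\top\Sigma K)$.
\end{lemma}

\subsection{The class $\cP(Z)$}

Three properties follow from the definition. A real matrix $P$ maps $\cP(Z)$ into $\cP(PZP^\top)$. Conjugating the kernel and reversing the signs of $\xi,\eta$ gives $\cP(Z^\top)=\cP(Z)$. Finally, $\cP(Z)\subset\cP(Z')$ if $Z\ge Z'\ge0$, by the Schur product theorem applied to $e^{\xi^\top(Z-Z')\eta}$.

The following is a quantum form of the Bayes convolution theorem of \cite{HK}.

\begin{lemma}[Gaussian prior]\label{lem:bayes}
Let $Z$ be given by \eqref{eq:Z}. Let $h\sim N(0,\lambda I)$, and let $x$ be the outcome of any POVM over $\R^k$ applied to $\phi_h$. Then the law of $x-\dot\psi h$ belongs to $\cP(\alpha_\lambda Z_\psi)$, where $\alpha_\lambda:=\lambda/(\lambda+\|Z\|)$.
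\end{lemma}

Let $\gamma(dz):=\pi^{-m}e^{-|z|^2}dz$ on $\C^m$; this is $N(0,I_{2m})$ in the coordinates $x_j$. Let $\cF$ be the Fock space of entire functions in $L^2(\gamma)$. The last lemma parallels the description of covariant phase space measurements by Holevo \cite{Holevo} and Werner \cite{Werner}.

\begin{lemma}[Husimi representation]\label{lem:husimi}
Let $\cL\in\cP(Z)$ for some $Z\ge0$, and fix a normal frame. There are a $\sigma$-finite measure space $(\Xi,\nu)$, a measurable map $y:\Xi\to\R^{k-2m}$ and a unit vector $(f_\iota)_{\iota\in\Xi}$ of $L^2(\nu;\cF)$ such that, for Borel sets $C$,
\[
 \cL(C)=\int_\Xi\nu(d\iota)\int\Phi_C(y(\iota),z)\,|f_\iota(z)|^2\,\gamma(dz),\qquad \Phi_C(y,z):=N(y,Z_c)\{y':(y',z)\in C\}.
\]
\end{lemma}

\section{Proofs of the main theorems}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:anderson}}

The core of the proof is the inequality
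\begin{equation}\label{eq:fock}
 \int|f|^2\,\Phi\,d\gamma\le\int|f|^2d\gamma\int\Phi\,d\gamma\qquad(f\in\cF)
\end{equation}
for every upper semicontinuous log-concave $\Phi:\C^m\to[0,1]$ that is invariant under $z\mapsto e^{i\omega t}z$. Step 1 proves a spectral gap, Step 2 derives \eqref{eq:fock} from it, and Step 3 deduces the theorem.

For equal frequencies, the linearization of \eqref{eq:fock} at $\Phi=1$ is a case of the correlation inequality of Barthe and Cordero-Erausquin \cite{BC}. That inequality would handle convex losses, but not probabilities of convex sets. Step 1 iterates H\"ormander's identity \cite{Hormander}. The idea of improving a spectral gap through a symmetry that passes to derivatives comes from Cordero-Erausquin, Fradelizi and Maurey \cite{CFM}; see also Berndtsson \cite{Berndtsson} for the use of circle invariance.

\subsubsection*{Step 1}

Assume first that $\Phi=e^{-U}$ with $U\ge0$ smooth, convex and invariant. In this step, norms and inner products are those of $L^2(\Phi\gamma)$. The formal adjoint of $\db_j=\partial/\partial\bar z_j$ is $\db_j^*=-\partial_j+\bar z_j+\partial_jU$, and $[\db_l,\db_j^*]=\delta_{jl}+\partial_j\db_lU$. Put
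\[
 \Box:=\sum_j\omega_j\db_j^*\db_j,\qquad\cE(u):=\sum_j\omega_j\|\db_ju\|^2 .
\]
Say that $u$ has \emph{weight} $E$ if $u(e^{i\omega t}z)=e^{-iEt}u(z)$. Then $\db_ju$ has weight $E-\omega_j$. We claim that
\begin{equation}\label{eq:gap}
 \cE(u)\ge E\|u\|^2\qquad\text{for every $u\in C_c^\infty$ of weight $E$.}
\end{equation}
This is trivial for $E\le0$. Let $E>0$, and assume by induction that it holds for all weights at most $E-\min_j\omega_j$. For $v\in C_c^\infty$ of weight $E$, write $v_j=\db_jv$. We have $\db_lv_j=\db_jv_l$, and the complex Hessian of $U$ is nonnegative. Hence
\begin{align}
 \|\Box v\|^2&=\sum_{j,l}\omega_j\omega_l\left\{\langle v_l,(\delta_{jl}+\partial_j\db_lU)v_j\rangle+\|\db_lv_j\|^2\right\}\nonumber\\
 &\ge\sum_j\omega_j\left\{\omega_j\|v_j\|^2+\cE(v_j)\right\}\ge E\,\cE(v).\label{eq:bochner}
\end{align}

These functions $\Box v$ are dense among the $L^2$ functions of weight $E$. To see this, let $g$ have weight $E$ and be orthogonal to all of them. The orthogonal projection onto weight $E$ is an average over the compact closure of the flow, so it preserves $C_c^\infty$ and commutes with $\Box$. Thus $\Box g=0$ weakly, and $g$ is smooth by ellipticity. For real $\chi\in C_c^\infty$, integration by parts gives
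\[
 \cE(\chi g)=\re\langle\chi^2g,\Box g\rangle+\sum_j\omega_j\|g\,\db_j\chi\|^2=\sum_j\omega_j\|g\,\db_j\chi\|^2 .
\]
Taking $\chi=1$ on larger and larger balls with $\|\nabla\chi\|_\infty\to0$ shows that $g$ is entire. A monomial $z^\alpha$ has weight $-\omega\cdot\alpha\le0$, so $g=0$.

By \eqref{eq:bochner}, $|\langle u,\Box v\rangle|^2\le\cE(u)\cE(v)\le E^{-1}\cE(u)\|\Box v\|^2$. Density now gives \eqref{eq:gap}.

\subsubsection*{Step 2}

Let $\cF_E$ be the finite dimensional span of the monomials $z^\alpha$ with $\omega\cdot\alpha=E$. If $f\in\cF_E$, then $\bar f$ has weight $E$. Applying \eqref{eq:gap} to $\bar f$ times radial cutoffs gives
\begin{equation}\label{eq:step}
 E\int|f|^2\Phi\,d\gamma\le\sum_j\omega_j\int|\partial_jf|^2\Phi\,d\gamma .
\end{equation}
This extends to general $\Phi\not\equiv0$ by dominated convergence. Indeed, the functions $\inf_w\{-\log\Phi(w)+q|z-w|\}$ are nonnegative, convex, Lipschitz and invariant, they increase to $-\log\Phi$ as $q\to\infty$, and each is a uniform limit of its radial mollifications.

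For $\Phi=1$, \eqref{eq:step} is an equality, because the monomials are orthogonal with $\int|z^\alpha|^2d\gamma=\alpha!$. Since $\partial_jf\in\cF_{E-\omega_j}$, induction on the degree proves \eqref{eq:fock} on each $\cF_E$. These spaces span $\cF$ and, by invariance, are mutually orthogonal for both $\gamma$ and $\Phi\gamma$. This proves \eqref{eq:fock}.

Suppose in addition that $\Phi$ has compact support and $\int\Phi\,d\gamma>0$. Then \eqref{eq:fock} is strict unless $f$ is constant. For otherwise equality holds for a nonzero $f\in\cF_E$ with $E>0$, and hence for all $\partial_jf$. Repeating this, we obtain equality for a linear form in some $\cF_{E'}$, which we normalize in $L^2(\gamma)$. The image of $\Phi\gamma$ under this form has a radial, log-concave, compactly supported density with respect to the standard Gaussian measure on $\C$. That density is a nonconstant nonincreasing function of $|w|$, so it is strictly negatively correlated with $|w|^2$. This contradicts equality.

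\subsubsection*{Step 3}

Let $C$ be closed, convex, symmetric and invariant under \eqref{eq:flow}. The function $\Phi_C$ of Lemma \ref{lem:husimi} is upper semicontinuous and invariant, and it is log-concave by Pr\'ekopa's theorem \cite{Prekopa}. Put
\[
 \beta(y):=\int\Phi_C(y,z)\,\gamma(dz)=N((y,0),Z^\vee)(C).
\]
This function is even and log-concave, so $\beta(y)\le\beta(0)$. By \eqref{eq:fock},
\begin{equation}\label{eq:chain}
 \cL(C)\le\int\beta(y(\iota))\,\|f_\iota\|_{\cF}^2\,\nu(d\iota)\le\beta(0)=N(0,Z^\vee)(C).
\end{equation}
The inequality of the theorem follows from $\ell=\int_0^\infty\ind\{\ell>t\}\,dt$.

Under the hypotheses of the equality statement, $\beta$ is also positive, real analytic and vanishes at infinity, so $0$ is its only maximizer. Equality in \eqref{eq:chain} then forces $y(\iota)=0$ and, by Step 2, $f_\iota$ constant, for almost every $\iota$ with $f_\iota\neq0$. Hence $\cL=N(0,Z^\vee)$. Finally, up to diagonal factors the kernel of $N(0,Z^\vee)$ is $e^{\xi^\top(Z^\vee-Z)\eta}$, which is positive semidefinite. \qed

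\subsection{Proof of Theorem \ref{thm:lam}}

(a) A regular limit law is the error law of an equivariant POVM under every prior. By Lemma \ref{lem:bayes} it belongs to $\cP(\alpha_\lambda Z_\psi)$ for all $\lambda$. Let $\lambda\to\infty$.

(b) Use the Euclidean norm of a normal frame in which $\ell$ is invariant, and put
\[
 \ell_q(x):=\min\Big\{q,\ \inf_{x'}\max\{\ell(x'),\,q|x-x'|\}\Big\}.
\]
For $t<q$, the set $\{\ell_q\le t\}$ is the closed $t/q$-neighbourhood of $\{\ell\le t\}$. So $\ell_q$ is bounded, Lipschitz, bowl-shaped and invariant, and $\ell_q\uparrow\ell$ by lower semicontinuity. We may therefore assume that $\ell$ is bounded and Lipschitz.

Fix $\lambda,\varepsilon>0$. For large $L$, the POVM of Lemma \ref{lem:transfer} has Bayes risk at most $\Risk(\ell)+2\varepsilon$ under the prior $N(0,\lambda I)$. Multiplying $Z_\psi$ by $\alpha_\lambda$ only rescales its normal frames. Thus Lemma \ref{lem:bayes} and Theorem \ref{thm:anderson} give
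\[
 \Risk(\ell)+2\varepsilon\ge\int\ell\,dN(0,\alpha_\lambda Z_\psi^\vee).
\]
Let $\varepsilon\to0$ and $\lambda\to\infty$.

(c) The equivalence is Lemma \ref{lem:normal}. If $r=d$, take $K^\top=\dot\psi A^{-1}$; then $K^\top\Sigma K=Z_\psi\le Z_\psi^\vee$. \qed

\subsection{Proof of Theorem \ref{thm:converse}}\label{sec:converse}

If $V=Z^\vee$, the sets $C_R$ are $Z$-invariant, so Theorems \ref{thm:anderson} and \ref{thm:lam}(a) give (ii). Clearly (ii) implies (i).

Assume (i), and change the parameter linearly so that $V=I$. Take $Y=K^\top X+X'$ from Lemma \ref{lem:normal}, and let $\phi$ be the joint state of system and ancilla at $h=0$. Let $\cN$ be the real space of observables
\[
 B=b\cdot X+b'\cdot X'\qquad\text{with}\quad A^\top b=0 .
\]
The shift $X\mapsto X+Ah$ fixes each $B\in\cN$ and sends $Y$ to $Y+h$. Define $\zeta(B)\in\C^d$ by $\zeta(B)_j:=\phi(BY_j)$. Steps 1 and 2 compare the measurement of $Y$ with a Gaussian and a non-Gaussian perturbation, and prove that
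\begin{equation}\label{eq:isotropic}
 \zeta(B)\cdot\zeta(B)=0\qquad(B\in\cN).
\end{equation}
Step 3 derives (iii). We may assume that $\phi(B^2)=1$, and we write $\zeta=\zeta(B)=c+iv$ with $c,v\in\R^d$.

\subsubsection*{Step 1}

For $a\in\R^d$ and $\varepsilon>0$, the observables $Y+\varepsilon aB$ have mean $h$ and complex covariance
\[
 Z_\varepsilon=I+\varepsilon(\zeta a^\top+a\zeta^*)+\varepsilon^2aa^\top .
\]
Adding a further ancilla, we get an equivariant POVM with error law $N(0,V_\varepsilon)$, where $V_\varepsilon=\re Z_\varepsilon+|\im Z_\varepsilon|=I+O(\varepsilon)$. Moreover,
\[
 \Tr V_\varepsilon=d+2\varepsilon\left\{a\cdot c+\sqrt{|a|^2|v|^2-(a\cdot v)^2}\right\}+O(\varepsilon^2).
\]
By rotation invariance, the derivative of $V'\mapsto N(0,V')(C_R)$ at $I$ is a negative multiple of the trace. So (i) forces the expression in braces to be nonnegative for every $a$. The choices $a=\pm v$ give $c\cdot v=0$, and then $a=-c$ gives $|c|\le|v|$. Hence $\zeta\cdot\zeta=-\alpha^2$ for some $\alpha\ge0$.

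\subsubsection*{Step 2}

Suppose that $\alpha>0$. Put $Q=\ind_{C_R}(Y)$, and $P=\ind_E(B)$ for a Borel set $E\subset\R$. Applying the unitary $I-2P$ and then measuring $Y$ is equivariant. So (i) gives $\phi((I-2P)Q(I-2P))\le\phi(Q)$, that is,
\begin{equation}\label{eq:positive}
 \re\phi(PQ)\ge\phi(PQP)\ge0 .
\end{equation}
We compute the complex measure $E\mapsto\phi(\ind_E(B)Q)$. We have $\phi(e^{itB}e^{i\xi\cdot Y})=e^{-t^2/2-|\xi|^2/2-t\zeta\cdot\xi}$. Comparing Fourier transforms in $\xi$, and putting $\sigma^2=1+\alpha^2$, we get
\[
 \phi(e^{itB}Q)=e^{-\sigma^2t^2/2}\int_{C_R}e^{it\zeta\cdot x}\,N(0,I)(dx).
\]
The integral is a rotation invariant entire function of the vector $it\zeta$, so it depends only on $(it\zeta)\cdot(it\zeta)=\alpha^2t^2$. It therefore equals $\int e^{\alpha ts}\mu(s)\,ds$, where
\[
 \mu(s):=(2\pi)^{-1/2}e^{-s^2/2}\,\Pr(\chi^2_{d-1}\le R^2-s^2)\,\ind\{|s|<R\}.
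\]
By Fourier inversion in $t$, the measure has the density
\[
 p\longmapsto\frac{e^{-p^2/2\sigma^2}}{\sqrt{2\pi\sigma^2}}\int u(s)\,e^{-i\alpha sp/\sigma^2}ds,\qquad u(s):=\mu(s)\,e^{\alpha^2s^2/2\sigma^2}.
\]
This density is real because $u$ is even, and it is nonnegative by \eqref{eq:positive}. Thus the bounded integrable function $u$ has a nonnegative Fourier transform. Consequently $u$ agrees almost everywhere with a positive multiple of a characteristic function. But $u$ is analytic near $0$, and a characteristic function that is analytic near $0$ is analytic on the whole real line \cite[Theorem 7.1.1]{Lukacs}. Since $u$ has compact support, this is a contradiction. So $\alpha=0$, and \eqref{eq:isotropic} holds.

\subsubsection*{Step 3}

Let $\Omega$ be the GNS vector of $\phi$, and let $(e_a)$ be an orthonormal basis of the complex span of $\cN\Omega$. For $u\in\C^d$, the vector $(u\cdot Y)\Omega$ has squared norm $|u|^2$. Its squared distance from that span is $\min\{w^*\Sigma^\top w:A^\top w=u\}=u^*Z^\top u$. Hence
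\[
 N:=I-Z=\sum_a\zeta^a(\zeta^a)^*,\qquad \zeta^a_j:=\langle e_a,Y_j\Omega\rangle .
\]
Each $\zeta^a$ is a complex linear combination of vectors $\zeta(B)$. Polarizing \eqref{eq:isotropic} gives $\zeta^a\cdot\zeta^{a'}=0$, so $\bar NN=0$. Thus $N$ and $\bar N$ are nonnegative contractions with orthogonal ranges. It follows that $\re Z=I-(N+\bar N)/2$ is strictly positive and commutes with $\im Z$, and that $|\im Z|=(N+\bar N)/2$. Therefore $Z^\vee=\re Z+|\im Z|=I=V$. \qed

\section{Applications}\label{sec:appl}

The statements of this section are proved in Appendix \ref{app:appl}.

\subsection{Models that attain the SLD bound}

If $\im J=0$, which is automatic for $d=1$, then $N(0,J^{-1})$ is a regular limit law and is optimal for all quadratic losses. Such models are often called asymptotically classical. For confidence regions, a much stronger condition is needed.

\begin{corollary}\label{cor:sld}
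Assume that $\im J=0$. If $(\im\Sigma)F=0$, then both conclusions of Theorem \ref{thm:classical} hold. Otherwise, for every $R>0$ some regular limit law gives more mass to $\{x^\top Jx\le R^2\}$ than $N(0,J^{-1})$ does, and both conclusions fail. For an i.i.d.\ model, $(\im\Sigma)F=0$ holds if and only if all SLDs at $\theta_0$ commute with $\rho_{\theta_0}$.
\end{corollary}

\subsection{Optimal confidence intervals for pure states}

Consider a one-parameter i.i.d.\ model of pure states that is q-LAN with SLD Fisher information $J$; phase estimation with independent pure probes is an example. Let $e(R)$ be the infimum of $\Risk(\ind\{|x|>R\})$ over all estimators. It is the smallest asymptotic probability with which an interval of half-width $R/\sqrt n$ misses $\theta$. The law $N(0,J^{-1})$ gives $\exp\{-(1+o(1))JR^2/2\}$.

\begin{theorem}[Optimal tail exponent]\label{thm:exponent}
Let $s_0:=-\min_{t>0}(\sin t)/t=0.2172\ldots$. Then
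\[
 \lim_{R\to\infty}\frac{-\log e(R)}{JR^2/2}=\kappa:=\left(\frac{2\pi s_0}{1+s_0}\right)^2=1.257\ldots
\]
The same holds if the infimum is restricted to regular estimators.
\end{theorem}

So, when first the width and then the error probability of the interval tend to zero, the optimal measurement needs only the fraction $1/\kappa=0.795\ldots$ of the copies needed by an SLD-efficient estimator. Hayashi \cite{H02} showed that $J/2$ is the best large deviation coefficient for strongly consistent estimators. There is no conflict: in his setting one estimator serves all small radii, while ours is designed for a given $R$.

\subsection{State tomography}

The estimators constructed so far depend on $\theta_0$. For the model of all states on $\C^D$, $D\ge2$, one estimator attains the bound of Theorem \ref{thm:lam} everywhere.

Decompose $(\C^D)^{\otimes n}$ into irreducible representations $\pi_\lambda$ of $GL(D)$, where $\lambda_1\ge\dots\ge\lambda_D\ge0$ have sum $n$. Let $v_\lambda$ be a unit highest weight vector. Keyl's estimator \cite{Keyl} uses the POVM
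\[
 \dim(\pi_\lambda)\;\pi_\lambda(U)|v_\lambda\rangle\langle v_\lambda|\pi_\lambda(U)^*\otimes I\;dU ,
\]
where $I$ acts on the multiplicity space and $dU$ is the Haar probability measure on $U(D)$. It returns $\hat\rho_n:=U\operatorname{diag}(\lambda/n)U^*$. Its error rate is studied in \cite{OW}, and its large deviation optimality among covariant protocols in \cite{GMPW}.

For a state $\rho$ with eigenvalues $p_j$, let $G_\rho$ be the centred Gaussian Hermitian matrix such that, for Hermitian $O$ written in an eigenbasis of $\rho$,
\[
 \operatorname{Var}\Tr(G_\rho O)=\sum_{j,l}\max(p_j,p_l)\,|O_{jl}|^2-(\Tr\rho O)^2 .
\]

\begin{theorem}[Efficiency of Keyl's estimator]\label{thm:keyl}
Let $\rho$ be any state, of any rank and with any multiplicities.
\begin{itemize}
\item[(a)] Let $\ell$ be a bowl-shaped loss on Hermitian matrices that is invariant under conjugation by $e^{it\rho}$, $t\in\R$. Then every estimator of the state has $\Risk(\ell)\ge\mathbb E\,\ell(G_\rho)$ at $\rho$, even if the rank is known.
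\item[(b)] If $\rho_n\to\rho$, then under $\rho_n^{\otimes n}$ the matrix $\sqrt n(\hat\rho_n-\rho_n)$ converges to $G_\rho$ in law and with all moments.
\end{itemize}
\end{theorem}

In particular, Keyl's estimator is locally asymptotically minimax at every state for the expected error in every unitarily invariant norm, and for the probability that this error exceeds $R/\sqrt n$.

\section{Conclusions}\label{sec:concl}

A normal limit law is the most concentrated one on its own confidence ellipsoids exactly when its covariance is $Z^\vee$. In that case it is optimal for all phase-invariant bowl-shaped losses at once. Such a law is available for every asymptotically $D$-invariant model, whether i.i.d.\ or not. When \eqref{eq:cond} fails, the Holevo bound still gives the optimal quadratic risk, but the Gaussian measurements that attain it are not optimal for their confidence ellipsoids.

Two problems remain open. Outside \eqref{eq:cond}, we have determined the optimal coverage only for one-parameter pure state models, and only on the exponential scale. Also, except in tomography, our estimators use the reference point $\theta_0$, as do those of \cite{FY}.

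\appendix

\section{Proofs of the lemmas in Section \ref{sec:prelim}}\label{app:lemmas}

We use that, in the GNS representation of $\phi_0$ with vector $\Omega$, the state $\phi_h$ is given by the vector $\exp\{\frac12(Fh)\cdot X-\frac14h^\top Jh\}\Omega$ \cite[Corollary 3.7]{FY}. This vector is a norm-differentiable function of $h$.

\subsection{Proof of Lemma \ref{lem:lift}}

First let $M=(M_a)$ have finitely many outcomes. Apply Kaplansky's density theorem to the column $(\sqrt{M_a})_a$. It gives finite linear combinations $T_a$ of Weyl operators, arbitrarily close to $\sqrt{M_a}$ in the strong topology, with $S:=\sum_aT_a^*T_a\le I$. Replacing $W$ by $W^{(n)}$ gives uniformly bounded operators $T_a^{(n)}$ and $S^{(n)}:=\sum_aT_a^{(n)*}T_a^{(n)}$. With $g(s):=\max(1,s)^{-1/2}$, put
\[
 M_a^{(n)}:=g(S^{(n)})\,T_a^{(n)*}T_a^{(n)}\,g(S^{(n)}).
\]
By (P1) and polynomial approximation of $g$, we have $\Tr\rho_h^{(n)}M_a^{(n)}\to\phi_h(T_a^*T_a)$. The $M_a^{(n)}$ sum to at most $I$, and we assign the remainder to any one outcome.

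After discretizing a general $M$, we can thus approximate its laws arbitrarily well in the bounded Lipschitz metric, for any finite set of $h$. A diagonal argument gives convergence for all $h\in\Q^d$. Then (P2) and the norm continuity of $\phi_h$ give it for all $h$. \qed

\subsection{Proof of Lemma \ref{lem:transfer}}

The functions $h\mapsto\ell(x-\dot\psi h)$ on $\{|h|\le L\}$, indexed by $x\in\R^k$, form a totally bounded family by the Arzel\`a--Ascoli theorem. So there is a Borel map $q:\R^k\to\R^k$ with finite range such that replacing $x$ by $q(x)$ changes them by at most $\varepsilon$.

Put $x_n=\sqrt n\{T_n-\psi(\theta_0)\}$, and take finite sets $H_j\uparrow\Q^d$. As $\psi$ is differentiable and $\ell$ is Lipschitz, there are $n_1<n_2<\cdots$ such that $\ell(x_{n_j}-\dot\psi h)$ has expectation at most $\Risk(\ell)+1/j$ under $\rho_h^{(n_j)}$ for all $h\in H_j$. Along a further subsequence the laws of $q(x_n)$ converge for all $h\in\Q^d$, and hence for all $h$ by (P2). The POVM given by (P3) satisfies the bound for rational $h$ in the ball, and by continuity on the whole ball. \qed

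\subsection{Proof of Lemma \ref{lem:normal}}

Given $K$, the observables $Y$ have mean $\dot\psi h$ and real covariance $V$, so they commute and have joint law $N(\dot\psi h,V)$. Directions of $X'$ with zero variance are taken to be zero. Averaging over the ancilla gives a POVM on $\CCR(\im\Sigma)$, and Lemma \ref{lem:lift} applies.

Conversely, let $M$ have law $N(\dot\psi h,V)$ under $\phi_h$. Let $\Pi$ be the projection onto the complex span of the vectors $X_j\Omega$. The Gaussian moment formula gives $\Pi W(\xi)\Omega=i\phi_0(W(\xi))(\xi\cdot X)\Omega$. Hence $\Pi T\Omega$ lies in the \emph{real} span of the $X_j\Omega$ for every self-adjoint combination $T$ of Weyl operators, and by strong density for every self-adjoint $T\in\CCR(\im\Sigma)$.

For $T_a:=\int_{|x|\le L}x_a\,M(dx)$, we can therefore write $\Pi T_a\Omega=(K_L^\top X)_a\Omega$ with $K_L$ real. The Schwarz inequality for POVMs gives $\|\sum_au_aT_a\Omega\|^2\le u^*Vu$ for $u\in\C^k$, so $K_L^\top\Sigma K_L\le V$. In particular $K_L$ stays bounded as $L\to\infty$. Also,
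\[
 (K_L^\top A)_{al}=\re\langle(F^\top X)_l\Omega,T_a\Omega\rangle=\frac{\partial}{\partial h_l}\phi_h(T_a)\Big|_{h=0}\longrightarrow\dot\psi_{al}\qquad(L\to\infty).
\]
Any limit point of $K_L$ has the required properties. \qed

\subsection{Proof of Lemma \ref{lem:bayes}}

The prior average of $\phi_h$ is $N(0,\Sigma')$ with $\Sigma':=\Sigma+\lambda AA^\top$. Let $\Omega'$ be its GNS vector. The exponential vectors $e(w):=\exp\{w\cdot X-\frac12w^\top\Sigma'w\}\Omega'$, $w\in\C^r$, satisfy
\[
 \langle e(w),W(a)e(w')\rangle=\exp\left\{w^*\Sigma'^\top w'+ia^\top(\Sigma'\bar w+\Sigma'^\top w')-\tfrac12a^\top\Sigma'a\right\}.
\]
Since $\Sigma'^\top\ge\lambda AA^\top$, there is a complex matrix $\Gamma$ with $\Sigma'^\top\Gamma=\lambda A$. Put $e_\xi:=e(-i\Gamma\xi)$ for $\xi\in\R^d$, and $N:=\lambda I-\Gamma^*\Sigma'^\top\Gamma$. Then
\begin{equation}\label{eq:kernel}
 \int e^{-i(\eta-\xi)\cdot h}\,\phi_h(T)\,N(0,\lambda I)(dh)=e^{-\lambda|\xi|^2/2-\lambda|\eta|^2/2+\xi^\top N\eta}\,\langle e_\xi,Te_\eta\rangle .
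\end{equation}
Indeed, for $T=W(a)$ both sides equal $\exp\{-\frac12a^\top\Sigma'a+\lambda a^\top A(\eta-\xi)-\frac\lambda2|\eta-\xi|^2\}$, and both sides are normal functionals of $T$.

Let $M$ be the given POVM. For $\xi',\eta'\in\R^k$, take $\xi=\dot\psi^\top\xi'$, $\eta=\dot\psi^\top\eta'$ and $T=\int e^{i(\eta'-\xi')\cdot x}M(dx)$. The left side of \eqref{eq:kernel} is then the characteristic function of $x-\dot\psi h$ at $\eta'-\xi'$. On the right, $\langle e_\xi,Te_\eta\rangle$ is a Gram kernel in $(\xi',\eta')$, by Naimark's dilation. So the law of $x-\dot\psi h$ lies in $\cP(\dot\psi N\dot\psi^\top)$. Finally,
\[
 u^*Nu=\min_{w\in\C^r}\{\lambda|u-A^\top w|^2+w^*\Sigma^\top w\}=\min_{v\in\C^d}\{\lambda|u-v|^2+v^*Z^\top v\}.
\]
Thus $N=Z^\top(I+Z^\top/\lambda)^{-1}\ge\alpha_\lambda Z^\top$, and the elementary properties of $\cP$ finish the proof. \qed

\subsection{Proof of Lemma \ref{lem:husimi}}

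Let $Z_0\le Z$ be the matrix \eqref{eq:frame} with all $s_j=1$. Then $\cL\in\cP(Z_0)$. Put $\chi(\xi):=\hat\cL(\xi)e^{\xi^\top Z_0\xi/2}$. The continuous kernel $\chi(\eta-\xi)e^{-i\xi^\top(\im Z_0)\eta}$ is positive semidefinite. By the GNS construction, $\chi(\xi)=\langle f,W_0(\xi)f\rangle$ for a unit vector $f$ and a strongly continuous Weyl system $W_0$ with form $\im Z_0$ on a separable Hilbert space.

By the Stone--von Neumann theorem and the spectral theorem, this space can be taken to be $L^2(\nu;\cF)$. The commuting variables act as multiplication by $y(\iota)$, and the $j$th pair acts on $\cF$ as $(\partial_j+z_j)/\sqrt2$ and $i(\partial_j-z_j)/\sqrt2$. For $f'\in\cF$ and $\xi_q\in\R^{2m}$, anti-normal ordering gives
\[
 \int e^{i\xi_q\cdot x}|f'(z)|^2\,\gamma(dz)=e^{-|\xi_q|^2/4}\langle f',W_0(0,\xi_q)f'\rangle .
\]
Since $\re Z_0=Z_c\oplus\frac12I_{2m}$, the measure displayed in the lemma has characteristic function $\chi(\xi)e^{-\xi^\top Z_0\xi/2}=\hat\cL(\xi)$. \qed

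\section{Proofs of the results in Section \ref{sec:appl}}\label{app:appl}

\subsection{Proof of Corollary \ref{cor:sld}}

We may assume that $J=I$. Then $K=F$ satisfies $K^\top A=K^\top\Sigma K=I$, and $\R^r=\operatorname{ran}F\oplus\ker A^\top$. If $(\im\Sigma)F=0$, then $\Sigma F=A$, so the minimum in \eqref{eq:Z} is attained at $w=Fu$. Hence $Z=I$ is real, and Theorem \ref{thm:lam} gives both conclusions.

Conversely, suppose that (i) of Theorem \ref{thm:converse} holds with $V=I$. Run Section \ref{sec:converse} with $K=F$ and no ancilla. For $b\in\ker A^\top$, the vector $\zeta(b\cdot X)=F^\top\Sigma b$ is purely imaginary, so \eqref{eq:isotropic} forces it to vanish. Together with $F^\top(\im\Sigma)F=0$, this gives $(\im\Sigma)F=0$. So if $(\im\Sigma)F\neq0$, each $C_R$ receives more mass from some regular limit law. By Anderson's lemma this law does not have the factor $N(0,I)$. It also violates the minimax bound for a bounded continuous bowl-shaped loss close to $1-\ind_{C_R}$.

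In the i.i.d.\ case, use the $D$-extension of \cite[Theorem C.1]{FY}. With $\rho=\rho_{\theta_0}$, the condition says that $\Tr\rho[L,O]=0$ for every SLD $L$ and every $O$ in the extension. This is clear if $[\rho,L]=0$. Conversely, the extension contains the image of $L$ under Holevo's commutation operator. That choice of $O$ gives $\sum(p_j-p_l)^2|L_{jl}|^2/(p_j+p_l)=0$, the sum running over pairs of eigenvalues of $\rho$ with $p_j+p_l>0$. So $[\rho,L]=0$. \qed

\subsection{Proof of Theorem \ref{thm:exponent}}

The SLD of a pure state can be chosen as $\sqrt J\sigma_x$ on a two-dimensional subspace, so the limit model is that of Example \ref{ex:pure} up to scale. We rescale so that $J=2$. The limit model is then $\Omega_h=\Omega(\cdot-h)$, where $\hat\Omega=\sqrt g$ and $g(p):=\pi^{-1/2}e^{-p^2}$. We must show that $-\log e(R)\sim\kappa R^2$.

The \emph{spectrum} of a function of $p$ is the support of its Fourier transform, with $e^{isp}$ having spectrum $\{s\}$. We use the Fej\'er--Riesz--Akhiezer factorization \cite[Section 7.5]{Boas}: a nonzero integrable $f\ge0$ with spectrum in $[-\sigma,\sigma]$ equals $|E|^2$ for an entire function $E\in L^2(\R)$ that has spectrum in $[0,\sigma]$ and is outer in the upper half-plane.

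\subsubsection*{Step 1: reduction to an approximation problem}

Put
\[
 H(R):=\inf\Big\{\int(\sqrt f-\sqrt g)^2:\ 0\le f\in L^1,\ \text{$f$ has spectrum in }[-2R,2R]\Big\}.
\]
We show that $H(R+1)\le e(R)\le H(R)$, and that the upper bound needs only regular estimators.

An admissible $f$ equals $|\hat v|^2$ for some $v$ supported in $[-R,R]$. Let $U$ be a unimodular Fourier multiplier with the phase of $\hat v$. Applying $U$ and measuring the position is equivariant, with error density $|U\Omega|^2$. The mass outside $[-R,R]$ is at most $\|U\Omega-v\|^2=\int(\sqrt f-\sqrt g)^2$. Lemma \ref{lem:lift} gives the upper bound.

For the lower bound, let $\chi$ equal $1$ on $[-R,R]$, vanish outside $[-R-1,R+1]$, and be linear in between. Apply Lemma \ref{lem:transfer} to the loss $(1-\chi)^2$ and a nearly optimal estimator, and dilate the resulting POVM. For each $L$ we obtain an isometry $V$ and a self-adjoint operator $T$ such that the vectors $\xi^0_h:=V\Omega_h$ and $\xi^1_h:=\chi(T-h)V\Omega_h$ satisfy $\|\xi_h^0-\xi_h^1\|^2\le e(R)+1/L$ for $|h|\le L$. The functions
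\[
 s\longmapsto\frac1{2L}\int_{-L}^L\langle\xi^j_h,\xi^l_{h+s}\rangle\,dh\qquad(j,l\in\{0,1\})
\]
are bounded and Lipschitz uniformly in $L$. Along a sequence $L\to\infty$ they converge to a continuous positive definite $2\times2$ matrix function. By Bochner's theorem this is the Fourier transform of a nonnegative matrix measure $(\nu_{jl})$, with $\nu_{00}=g\,dp$. Since $\xi_h^1\perp\xi_{h+s}^1$ for $|s|\ge2R+2$, we have $\nu_{11}=f\,dp$ with $f$ admissible for $H(R+1)$. Nonnegativity gives $|\nu_{01}|\le\sqrt{fg}\,dp$. Therefore
\[
 \int(\sqrt f-\sqrt g)^2\le(\nu_{00}+\nu_{11}-2\re\nu_{01})(\R)\le e(R).
\]

\subsubsection*{Step 2: a harmonic function}

Fix $0<\beta<3/2$ and put $b=\beta R$. Let $u$ be the Poisson extension of $-\frac12(b^2-p^2)_+$ to the upper half-plane. The boundary function is even and has distributional second derivative at most $1$, so
\begin{equation}\label{eq:u}
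 u(x+iy)\le u(iy)+\frac{x^2}2,\qquad u(iy)=\frac1\pi\Big\{by-(b^2+y^2)\arctan\frac by\Big\}.
\end{equation}
Put $\Lambda(y):=y^2-2Ry+u(iy)$. Since $\Lambda'(0+)=2b/\pi-2R<0$, the function $\Lambda$ attains its minimum at a point $y_0>0$. By scaling, $y_0/R$ and $\Lambda(y_0)/R^2$ depend only on $\beta$. With $t:=2\pi-2\arctan(b/y)$, which ranges over $(\pi,2\pi)$, we have
\[
 \Lambda(y)+b^2=\frac{by}\pi\Big\{1-\frac t{\sin t}-\frac{2\pi}\beta\Big\}.
\]
The minimum of $-t/\sin t$ on $(\pi,2\pi)$ is $1/s_0$. Hence
\begin{equation}\label{eq:sign}
 \Lambda(y_0)=-b^2+c_\beta R^2,\qquad\text{where $c_\beta$ has the sign of $\beta-\sqrt\kappa$.}
\end{equation}

\subsubsection*{Step 3: lower bound on $H$}

Let $\beta>\sqrt\kappa$. Let $a$ be the analytic function on the upper half-plane with $|a|=e^u\le1$ that is positive on the imaginary axis. For admissible $f$, the function $e^{2iRp}af$ belongs to the Hardy space $H^1$, so its integral is zero. Using $|g-f|\le(\sqrt f-\sqrt g)^2+2\sqrt g\,|\sqrt f-\sqrt g|$, we obtain
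\[
 \Big|\int e^{2iRp}a\,g\Big|\le2H(R)+\int|a|^2g\le2H(R)+(2b+1)e^{-b^2}.
\]
On the left, move the contour to $\im z=y_0$. The integrand has the form $\pi^{-1/2}e^{R^2\Psi(z/R)}$ with $\Psi$ analytic and independent of $R$, and $R^2\Psi(iy/R)=\Lambda(y)$. So $iy_0$ is a saddle point. By \eqref{eq:u}, the modulus of the integrand at $x+iy_0$ is at most $\pi^{-1/2}e^{\Lambda(y_0)-x^2/2}$, so the saddle is nondegenerate and dominates the line. By Laplace's method, the integral is asymptotic to a nonzero constant times $e^{\Lambda(y_0)}$. In view of \eqref{eq:sign}, $H(R)\ge e^{-\beta^2R^2}$ for large $R$.

\subsubsection*{Step 4: upper bound on $H$}

Let $\beta<\sqrt\kappa$. In this step $\asymp$ and $o(\cdot)$ are uniform in $p$ as $R\to\infty$. Let $\mu$ be the convolution of $(1+p^2)^{-1}$ with the Fej\'er kernel, so that $\mu\asymp(1+p^2)^{-1}$ and $\mu$ has spectrum in $[-1,1]$. Put
\[
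 \epsilon:=e^{-b^2}\mu,\qquad G:=g+\epsilon .
\]
Cut off the spectrum of $g$ smoothly between $3R$ and $4R$, symmetrically about $0$, to obtain a real function $\tilde g$. Then $|g-\tilde g|\le R^{O(1)}e^{-9R^2/4}\mu=o(\epsilon)$. So
\[
 e^{b^2}(\tilde g+\epsilon)=|E|^2\asymp e^{b^2}G
\]
for an outer function $E$ with spectrum in $[0,4R]$. On the real line, $|E|^2$ is at least a constant times $e^{(b^2-p^2)_+}/(1+p^2)$. Hence $|E(z)|^{-1}\le C|z+i|e^{u(z)}$ in the upper half-plane.

Put $\Phi(z):=e^{2iRz}g(z)/E(z)$, and let $\Phi_-$ be the part of $\Phi\in L^2(\R)$ with spectrum in $(-\infty,0]$. Shifting the contour in Cauchy's formula gives
\[
 \Phi_-(p)=\frac1{2\pi i}\int_{\im z=y_0}\frac{\Phi(z)}{p-z}\,dz .
\]
By \eqref{eq:u} and \eqref{eq:sign}, $|\Phi_-(p)|\le CRe^{\Lambda(y_0)}/(1+|p|)=o(e^{-b^2}\sqrt\mu)$. Therefore
\[
 \delta:=e^{-2iRp}E\,\Phi_-\qquad\text{satisfies}\qquad|\delta|=o(\sqrt{G\epsilon}).
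\]
The spectrum of $\delta$ lies in $(-\infty,2R]$, and that of $g-\delta=e^{-2iRp}E(\Phi-\Phi_-)$ lies in $[-2R,\infty)$. So the real function $g-\delta-\bar\delta$ has spectrum in $[-2R,\infty)$, and hence in $[-2R,2R]$.

Take $f:=G-\delta-\bar\delta$. Since $\epsilon\le G$, for large $R$ we have $f\ge G/2$ and $|f-g|\le2\sqrt{G\epsilon}$. Thus $f$ is admissible, and $(\sqrt f-\sqrt g)^2\le(f-g)^2/f\le8\epsilon$. This gives $H(R)\le Ce^{-\beta^2R^2}$. Letting $\beta\to\sqrt\kappa$ in Steps 3 and 4 completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:keyl}}

(a) Let $L_1,\dots,L_d$ be a basis of the Hermitian matrices $L$ with $\Tr\rho L=0$ whose compression to $\ker\rho$ vanishes. Consider the i.i.d.\ extensions of
\[
 \rho_\theta:=e^{\theta\cdot L/2}\rho\,e^{\theta\cdot L/2}/\Tr\rho e^{\theta\cdot L}.
\]
These states have the rank of $\rho$. At $\theta_0=0$ the q-LAN expansion holds with a scalar remainder tending to zero. The span of the SLDs $L_a$ is invariant under Holevo's commutation operator, so the model is $D$-extendible with $r=d$ by \cite[Theorem C.1]{FY}.

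Take $\psi(\theta)=\rho_\theta$. In coordinates $x\mapsto\Tr xO_a$ on Hermitian matrices, \eqref{eq:Z} gives
\[
 (Z_\psi)_{aa'}=\Tr\rho O_{a'}O_a-\Tr\rho O_a\,\Tr\rho O_{a'} .
\]
In an eigenbasis of $\rho$, a normal frame is obtained as follows. For $p_j>p_l$ take $z_{jl}=x_{jl}/\sqrt{p_j}$, which has $s_{jl}=1-p_l/p_j$, and let $y$ collect the entries with $p_j=p_l$. It follows that $N(0,Z_\psi^\vee)$ is the law of $G_\rho$. Conjugation by $e^{it\rho}$ is the flow \eqref{eq:flow} with $\omega_{jl}=p_j-p_l>0$. Theorem \ref{thm:lam}(b) now applies.

(b) For a matrix $x>0$, let $x_{[j]}$ be its leading $j\times j$ block, and put $\Delta_\lambda(x):=\prod_j(\det x_{[j]})^{\lambda_j-\lambda_{j+1}}$ with $\lambda_{D+1}=0$. Let $\tau>0$. By Schur's lemma,
\[
 \pi_\lambda(\tau)=\dim(\pi_\lambda)\int\pi_\lambda(\tau^{1/2}U')|v_\lambda\rangle\langle v_\lambda|\pi_\lambda(\tau^{1/2}U')^*\,dU' .
\]
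Write $\tau^{1/2}U'=Ub$, with $U$ unitary and $b$ upper triangular with positive diagonal. Then $\pi_\lambda(b)v_\lambda=\prod_jb_{jj}^{\lambda_j}v_\lambda$ and $\prod_jb_{jj}^{2\lambda_j}=\Delta_\lambda(U^*\tau^{-1}U)^{-1}$. The map $U\mapsto U'$ is a diffeomorphism of $U(D)$ that depends smoothly on $\tau$ and is the identity for $\tau=I$. So its Jacobian satisfies $j_\tau(U)=1+O(\|\tau-I\|)$ uniformly in $U$. Change variables, sum over $\lambda$, and take the trace against $\rho_n^{\otimes n}$. We obtain
\begin{equation}\label{eq:keyl}
 \mathbb E\left[j_\tau(U)\,\Delta_\lambda(U^*\tau^{-1}U)^{-1}\right]=(\Tr\rho_n\tau)^n ,
\end{equation}
where $(\lambda,U)$ is the outcome of Keyl's measurement.

Take $\tau=e^{B/\sqrt n}$ for a fixed Hermitian $B$, and put $B'=U^*BU$. Then
\[
 \log\det(e^{-B'/\sqrt n})_{[q]}=-\frac1{\sqrt n}\sum_{j\le q}B'_{jj}+\frac1{2n}\sum_{j\le q<l}|B'_{jl}|^2+O(n^{-3/2}).
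\]
For a state $\sigma$ with eigenvalues $\sigma_j$, put $Q_\sigma(B):=\frac12\sum_{j,l}|\sigma_j-\sigma_l|\,|B_{jl}|^2$ in an eigenbasis of $\sigma$. This equals $\frac12\langle B,|\operatorname{ad}_\sigma|B\rangle_{\rm HS}$, so it is bounded and continuous in $\sigma$. With $G_n:=\sqrt n(\hat\rho_n-\rho_n)$, identity \eqref{eq:keyl} becomes
\[
 \mathbb E\exp\left\{\Tr G_nB-\tfrac12Q_{\hat\rho_n}(B)\right\}=\exp\left\{\tfrac12\big(\Tr\rho_nB^2-(\Tr\rho_nB)^2\big)+O(n^{-1/2})\right\}.
\]
Hence $\sup_n\mathbb E\,e^{\Tr G_nB}<\infty$ for every $B$. In particular $\hat\rho_n\to\rho$ in probability, and the Schwarz inequality lets us replace $Q_{\hat\rho_n}$ by $Q_\rho$ in the limit. Since $\frac12(p_j+p_l)+\frac12|p_j-p_l|=\max(p_j,p_l)$, the moment generating function of $G_n$ converges everywhere to that of $G_\rho$. \qed

\end{document}
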